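\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ck}{\mathcal K}
\newcommand{\cg}{\mathcal G}
\newcommand{\cu}{\mathcal U}
\newcommand{\cx}{\mathcal X}
\newcommand{\cd}{\mathcal D}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hyp}[1]{\textup{($\mathcal A$#1)}}
\newenvironment{hypo}[1]{\begin{itemize}\item[\textbf{($\mathcal A$#1)}]}{\end{itemize}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\title[The exact scope of random truncations]{Almost sure convergence under local hypotheses: the exact scope of random truncations}
\author{Claude}
\date{Autonomous unpublished manuscript}

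\begin{document}

\begin{abstract}
Randomly truncated stochastic algorithms find the root of a function under a purely local hypothesis on the noise, namely that its variance is bounded on compact sets. We determine all the problems that a sequential procedure of any kind can solve under this hypothesis. They are exactly those for which a solution can be computed to each fixed accuracy with finitely many truncations, and we characterise them by a topological criterion. We also prove that there are only two kinds of growth conditions on the variance: each one is equivalent either to the local hypothesis or to Gaussian noise. As a consequence, the local hypothesis suffices to find a zero of any locally H\"older function which has one, and to compute any log-concave Gibbs measure with a $C^1$ potential. It does not suffice, whatever the algorithm, for general sampling, for global minimisation, for driving a gradient to zero, or for approaching the infimum of a smooth convex function (see Theorem~\ref{thm:cor}).
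\end{abstract}

\maketitle

\section{Introduction}

Stochastic algorithms compute a quantity attached to a function $u$ when only noisy evaluations of $u$ are available. The first of them, due to \citet{RM}, looks for a zero of $u$ through the recursion
\begin{equation*}
X_{n+1}=X_n-\gamma_{n+1}U(X_n,Z_{n+1}),
\end{equation*}
where $U(x,Z)$ is an unbiased measurement of $u(x)$. Its classical analysis requires $\E\norm{U(x,Z)}^2$ to grow at most quadratically in $x$. \citet{CZ} proposed to restart the recursion whenever it leaves a compact set, and to enlarge this set at each restart. Following \citet{CGG} and \citet{Del}, \citet{Lel} showed that this algorithm needs only a \emph{local} hypothesis on the noise. Under a sign condition on $u$, it converges almost surely as soon as $\E\norm{U(x,Z)}^2$ is bounded on compact sets, and it is truncated only finitely many times. Nothing has to be known about the size of the bounds. Related results for Markovian noise were obtained by \citet{AMP}.

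Variants of the same recursion serve other purposes. They make the gradient of a potential tend to zero \citep{BT}, find its global minima \citep{GM}, or sample its Gibbs measure \citep{TTV}. In these results the growth of the noise is prescribed in advance. This remains so in recent works which weaken the classical moment assumptions, such as \citet{KRV} and \citet{NNNM}. Under local hypotheses alone, the analysis of the stochastic gradient method by \citet{PZT} leaves open the possibility that the iterates escape to infinity. One may hope that a suitable truncation would do for these tasks what it does for zeros or, failing that, that clipping, taming or adaptive batch sizes would.

In this paper, we determine what can be computed under the local hypothesis, with no restriction on the form of the algorithm. Our main result says that the two conclusions of Lelong's theorem are, in general, equivalent. A quantity can be computed under the local hypothesis if and only if it can be computed to each fixed accuracy with finitely many truncations. In this sense, no other device reaches further than random truncations. We also show that nothing lies between local and global hypotheses. If the admissible growths of the variance have a common majorant, however large, the noise is no worse than Gaussian noise. If they do not, the growth condition is worth no more than the local hypothesis. This gives the exact growth condition needed for each of the tasks above, and shows that none of them can be carried out under the local hypothesis. Our results concern convergence only: we claim no rate, and the procedures we construct are not meant to be efficient.

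The closest earlier characterisation known to us is that of \citet{DP}, who relate the existence of almost surely consistent tests from an independent sample to separation by $F_\sigma$ sets. Our criterion for global hypotheses is a counterpart of theirs for adaptively chosen measurements. The criterion for local hypotheses and the dichotomy are, to our knowledge, new. The proofs borrow several ideas. Hiding a change of mean behind a rare event goes back to \citet{BS}. Running through a list of conjectures until one is no longer refuted is the method of \citet{Gold}, and our key lemma is a probabilistic analogue of the locking sequences of \citet{BB}. The passage from a law to a point of its support follows the selection argument of \citet{KRN}.

Section~\ref{sec:frame} sets up the framework. In Section~\ref{sec:as}, we first give the consequences for the usual tasks in Theorem~\ref{thm:cor}, and then state the main result, Theorem~\ref{thm:main}, and its global counterpart, Theorem~\ref{thm:dom}. The last two sections contain their proofs.

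\section{General framework}
\label{sec:frame}

We consider a continuous function $u\colon\R^d\to\R^p$ of the form
\begin{equation*}
u(x)=\E(U(x,Z)),
\end{equation*}
where $Z$ is a random variable and $U$ is measurable. The \emph{noise} is $U(x,Z)-u(x)$, and its variance at $x$ is $\E\norm{U(x,Z)-u(x)}^2$. By \emph{Gaussian noise} we mean that $U(x,Z)=u(x)+Z$ with $Z$ standard normal. Let $(Z_n)_n$ be independent copies of $Z$. For an integer $k\ge1$, let $\ck_k$ be the closed ball of $\R^d$ with centre $0$ and radius $k$, and let $\ck_\infty=\R^d$.

When $p=d$, the algorithm of \citet{CZ} starts from $X_0\in\ck_1$ and $\sigma_0=1$, computes $X_{n+\frac12}=X_n-\gamma_{n+1}U(X_n,Z_{n+1})$, and sets
\begin{equation}
\label{eq:chen}
(X_{n+1},\sigma_{n+1})=
\begin{cases}
(X_{n+\frac12},\sigma_n)&\text{if }X_{n+\frac12}\in\ck_{\sigma_n},\\
(X_0,\sigma_n+1)&\text{otherwise.}
\end{cases}
\end{equation}
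For decreasing gains with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$, \citet{Lel} proves that almost surely $X_n\to x^\star$ and $(\sigma_n)_n$ is bounded, under the following two hypotheses.
\begin{hypo}{1}
$u(x^\star)=0$ and $(u(x)\,|\,x-x^\star)>0$ for all $x\ne x^\star$.
\end{hypo}
\begin{hypo}{2}
The variance of the noise is bounded on every compact set.
\end{hypo}

We shall compare \hyp2 with arbitrary growth conditions. Let $\cg$ be any non-empty family of non-decreasing functions from $[0,\infty)$ to $[1,\infty)$.
\begin{hypo}{3}
There exist $g\in\cg$ and $c<\infty$ such that the variance at $x$ is at most $c\,g(\norm x)$ for all $x$.
\end{hypo}
We say that $\cg$ is \emph{dominated} if there is one non-decreasing function $\bar g\colon[0,\infty)\to[1,\infty)$ such that $g/\bar g$ is bounded for each $g\in\cg$. Every countable family is dominated. The family of all non-decreasing functions is not, and for this family \hyp3 is the same as \hyp2.

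We now say what is meant by an arbitrary algorithm. Let $(\cx,\rho)$ be a complete separable metric space. A \emph{procedure} uses a seed $\zeta$, uniform on $[0,1]$ and independent of $(Z_n)_n$. After $n$ measurements it knows $H_n=(\zeta,Y_1,\dots,Y_n)$. It gives an answer $X_n\in\cx$ and chooses a point $W_{n+1}\in\R^d$, both Borel functions of $H_n$, and it receives
\begin{equation*}
Y_{n+1}=U(W_{n+1},Z_{n+1}).
\end{equation*}
We say that it is \emph{finitely truncated} if the sequence $(W_n)_n$ is almost surely bounded. The bound may be random, as it is for~\eqref{eq:chen}. We shall often describe a procedure in stages of finitely many measurements. The answer is then kept fixed during each stage, and a useless measurement at $0$ is added to any stage which has none.

A \emph{problem} is a non-empty set $\cu$ of continuous functions together with a non-empty closed set of solutions $S(u)\subset\cx$ for each $u\in\cu$. A procedure \emph{solves} the problem under a hypothesis if, for every $u\in\cu$ and every noise satisfying the hypothesis, $X_n$ converges almost surely to a point of $S(u)$. This point may be random and may depend on the noise. A \emph{selection} is a map $F\colon\cu\to\cx$ such that $F(u)\in S(u)$ for all $u$.

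\begin{rem}
The procedure may depend on the problem and on $\cg$, but not on $u$ or on the noise. The definition covers restarts, projections, clipping, momentum, mini-batches and added randomness, with unlimited memory.
\end{rem}

It remains to introduce the topological notion used in the criterion. Given a probability measure $\mu$ on $\R^d$ and $1\le k\le\infty$, set
\begin{equation*}
\Delta_k(u,v)=\int_{\ck_k}1\wedge\norm{u(x)-v(x)}\,\mu(dx).
\end{equation*}
This is a separable pseudo-metric on $\cu$. A subset of $\cu$ is \emph{$k$-closed} if it is closed in $\cu$ for $\Delta_k$. It is then $k'$-closed for all $k'\ge k$. We say that $F\colon\cu\to\cx$ has \emph{local certificates} if there exists $\mu$ such that, for every $\eps>0$,
\begin{equation}
\label{eq:cert}
\cu=\bigcup_{j\ge1}C_j,\qquad C_j\text{ is $k_j$-closed for some }k_j<\infty,\qquad \operatorname{diam}F(C_j)\le\eps .
\end{equation}
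If the value $k_j=\infty$ is allowed, we say that $F$ has \emph{global certificates}.

\begin{rem}
The statement $u\in C_j$ only involves $u$ on $\ck_{k_j}$. If it is false, an approximate knowledge of $u$ on this ball refutes it. If it is true, it determines $F(u)$ up to $\eps$.
\end{rem}

Finally, for two probability measures on $\cx$, let $\beta(m,m')$ be the supremum of $|\int\phi\,dm-\int\phi\,dm'|$ over the $1$-Lipschitz functions $\phi\colon\cx\to[0,1]$. This is a complete separable metric for weak convergence \citep[Chapter~11]{Dud}. It is bounded by the total variation distance $\norm{m-m'}_{TV}=\sup_A|m(A)-m'(A)|$.

\section{Almost sure convergence}
\label{sec:as}

We begin with the usual tasks of stochastic approximation. Whenever a potential $V$ appears, it is of class $C^1$ and the measured function is $u=\nabla V$. If $e^{-V}$ is integrable, $\pi_V$ denotes the probability measure with density proportional to $e^{-V}$. A procedure which computes $\pi_V$ gives probability measures as answers, and convergence is meant for $\beta$.

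\begin{thm}
\label{thm:cor}
Under Hypothesis~\hyp2 alone, there are procedures which converge almost surely
\begin{enumerate}
\item[(a)] to a zero of $u$, for every locally H\"older function $u$ which has one;
\item[(b)] to $\pi_V$, for every convex $V$ such that $e^{-V}$ is integrable.
\end{enumerate}
In \textup{(a)}, locally H\"older cannot be replaced by continuous, even if the zero is unique and the noise is Gaussian.

Consider now potentials with a Lipschitz gradient. For each of the following tasks, there is a procedure which performs it almost surely under \hyp3 if and only if $\cg$ is dominated.
\begin{enumerate}
\item[(c)] $X_n\to\pi_V$, for every $V$ such that $e^{-V}$ is integrable.
\item[(d)] $X_n$ converges to a global minimiser of $V$, for every $V$ which has one.
\item[(e)] $\nabla V(X_n)\to0$, for every $V$ bounded below (here $d\ge2$).
\item[(f)] $V(X_n)\to\inf V$, for every convex $V$ bounded below (here $d\ge2$).
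\end{enumerate}
In particular, no procedure performs any of these four tasks under \hyp2.
\end{thm}

These statements will be deduced from three general results. The first one is the main theorem.

\begin{thm}
\label{thm:main}
Assume that $\cg$ is not dominated. For any problem, the following are equivalent.
\begin{enumerate}
\item[(i)] Some procedure solves the problem under \hyp2.
\item[(ii)] Some procedure solves the problem under \hyp3.
\item[(iii)] There is a selection $F$ with the following property. For every $\eps>0$, there is a procedure which, for every $u\in\cu$ and with Gaussian noise, is finitely truncated and satisfies $\limsup_n\rho(X_n,F(u))\le\eps$ almost surely.
\item[(iv)] There is a selection which has local certificates.
\end{enumerate}
The procedures in \textup{(iii)} can then be chosen to have the same properties under \hyp2.
\end{thm}

The obstruction behind this theorem can be stated for a single function. A procedure which copes with every noise must ignore what the function does far away.

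\begin{prop}
\label{prop:blind}
Assume that $\cg$ is not dominated. Fix a procedure, a continuous function $u$ and a probability measure $m$ on $\cx$. Suppose that, when $u$ is measured, $X_n$ converges in law to $m$ for every noise satisfying \hyp3. Then, for every $\eps>0$, there is $k<\infty$ such that every continuous $v$ equal to $u$ on $\ck_k$ can be measured with a noise of bounded variance for which
\begin{equation*}
\limsup_n\beta(\operatorname{law}(X_n),m)\le\eps .
\end{equation*}
\end{prop}

The other side of the dichotomy is as follows.

\begin{thm}
\label{thm:dom}
Assume that $\cg$ is dominated.
\begin{enumerate}
\item[(i)] Every procedure can be simulated by a second one, in the following sense. For every $u$ and every noise satisfying \hyp3, the law of the sequence of answers given at the ends of the stages of the second procedure is absolutely continuous with respect to the law of the sequence of answers of the first one with Gaussian noise.
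\item[(ii)] A problem can be solved under \hyp3 if and only if it can be solved with Gaussian noise, and if and only if it has a selection with global certificates.
\end{enumerate}
\end{thm}

\begin{rem}
The negative results do not rely on heavy tails or on irregularity. Their proofs only use noises which are $C^\infty$ in $x$ and which, on each compact set, are the sum of a Gaussian vector and a bounded term. In \textup{(c)--(f)}, they remain true for convergence in probability, and for potentials whose gradients share a suitable known Lipschitz constant. For instance, any sampler whose law converges to $\pi_V$ for all the potentials of \textup{(c)} when the variance is bounded must fail on the standard normal target for some noise satisfying \hyp2.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:cor}]
To build certificates, we take for $\mu$ the standard normal law and we normalise potentials by $V(0)=0$. We use two observations.

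First, let $k<\infty$, let $(u_j)_j$ be equicontinuous on $\ck_k$, and suppose that $\Delta_k(u_j,u)\to0$ with $u$ continuous. Then $u_j\to u$ uniformly on $\ck_k$. Indeed, a gap $\delta$ at one point forces a gap $\delta/2$ on a set whose measure is bounded below independently of $j$.

Second, a point can be selected in any non-empty closed set $S\subset\R^d$ as follows. Enumerate the closed unit cubes with integer vertices and take the first which meets $S$. Split it into $2^d$ closed cubes, in a fixed order, take the first which meets $S$, and so on. These cubes shrink to a point of $S$. A given dyadic cube $Q$ is chosen if and only if $S\cap Q\neq\emptyset$ and $S\cap Q^-=\emptyset$, where $Q^-$ is the union of the finitely many cubes which are passed over on the way to $Q$.

\begin{itemize}
\item \emph{Proof of \textup{(a)}.} Let $F(u)$ be the point selected in $\{u=0\}$. For a cube $Q$ of side $2^{-j}$ and integers $q,k$ with $Q\cup Q^-\subset\ck_k$, consider the set of those $u\in\cu$ for which
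\begin{equation*}
\norm{u(x)-u(x')}\le q\norm{x-x'}^{1/q}\text{ on }\ck_k,\qquad \min_Q\norm u=0,\qquad \norm u\ge1/q\text{ on }Q^- .
\end{equation*}
It is $k$-closed by the first observation, and $F$ maps it into $Q$. For each $j$, these countably many sets cover $\cu$. Hence Theorem~\ref{thm:main} applies. The assertion on continuous functions is proved at the end of Section~\ref{sec:dom}.

\item \emph{Proof of \textup{(b)}.} We first show that $F\colon\nabla V\mapsto\pi_V$ is continuous for $\Delta_\infty$. Let $u_j=\nabla V_j$ tend to $u=\nabla V$. Arguing along subsequences, we may assume that the convergence holds almost everywhere. Given $k$, choose finitely many points of convergence $z_i$ whose convex hull contains $\ck_{k+1}$. By monotonicity of $u_j$, for $x\in\ck_k$,
\begin{equation*}
\norm{u_j(x)}\le\max_i\,(u_j(x)\,|\,z_i-x)\le\max_i\,(u_j(z_i)\,|\,z_i-x).
\end{equation*}
So the $V_j$ are uniformly Lipschitz on each ball. Each of their locally uniform limit points has weak gradient $u$, hence $V_j\to V$ locally uniformly. Since $V$ is convex and $e^{-V}$ is integrable, $V$ is coercive, and $V\ge2$ on some sphere $\{\norm x=r\}$. For large $j$, convexity then gives $V_j(x)\ge\norm x/r$ when $\norm x\ge r$. Dominated convergence yields $\pi_{V_j}\to\pi_V$.

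Now $\Delta_k\le\Delta_\infty\le\Delta_k+\mu(\ck_k^c)$. Thus, for $k$ large and $\delta$ small, the $k$-closed set $\{v:\Delta_k(u,v)\le\delta\}$ is a $\Delta_\infty$-neighbourhood of $u$ whose image under $F$ has diameter at most $\eps$. By separability, countably many such sets cover $\cu$, and Theorem~\ref{thm:main} applies.

\item \emph{Tasks \textup{(c)--(f)} when $\cg$ is dominated.} Let $A_q$ be the set of $q$-Lipschitz elements of $\cu$. It is $\infty$-closed, and on it convergence for $\Delta_\infty$ implies locally uniform convergence of the potentials. Global certificates for (c) are therefore given by the sets
\begin{equation*}
\{u\in A_q:\ \beta(\pi_V(\,\cdot\,|\,\ck_k),m)\le\eps/2\text{ for all finite }k\ge N\},
\end{equation*}
where $q,N$ are integers and $m$ runs through a countable dense set. For (d), we select a point among the minimisers and use the sets
\begin{equation*}
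\{u\in A_q:\ V\ge\min\nolimits_QV\text{ on }\R^d,\ V\ge\min\nolimits_QV+1/q\text{ on }Q^-\}.
\end{equation*}
In both cases we conclude by Theorem~\ref{thm:dom}(ii).

For (e) and (f), it suffices by Theorem~\ref{thm:dom}(i) to treat Gaussian noise. Take $X_{n+1}=X_n-\gamma_{n+1}(\nabla V(X_n)+Z_{n+1})$ with $\gamma_n=1/n$. When $\nabla V$ is Lipschitz and $V$ is bounded below, \citet[Proposition~3]{BT} show that almost surely $V(X_n)$ converges and $\nabla V(X_n)\to0$. This is (e). If $V$ is also convex, then for any $y$,
\begin{multline*}
\qquad\E(\norm{X_{n+1}-y}^2\,|\,H_n)\le\norm{X_n-y}^2-2\gamma_{n+1}(V(X_n)-V(y))\\
+\gamma_{n+1}^2(\norm{\nabla V(X_n)}^2+d).
\end{multline*}
On the event $\{\lim V(X_n)>V(y)\}$, the positive contributions of the last two terms are summable. By the theorem of \citet{RS}, so are the negative ones, which contradicts $\sum\gamma_n=\infty$. This event is thus negligible. Letting $y$ run through a minimising sequence gives (f).

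\item \emph{Tasks \textup{(c)} and \textup{(d)} when $\cg$ is not dominated.} Suppose that a procedure exists. In case (c), drawing a point from the current answer turns it into a procedure with answers in $\R^d$ which converge in law to $\pi_V$. Apply Proposition~\ref{prop:blind} to $V(x)=\norm x^2/2$ and $\eps=1/2$, with $m=\pi_V$ in case (c) and $m=\delta_0$ in case (d). This gives a radius $k$.

Let $V_1$ be a smooth function which equals $V$ on $\ck_1$ and outside a compact set, and which takes a negative value. For $r\ge k$, the potential $V_r(x)=r^2V_1(x/r)$ equals $V$ on $\ck_r$, and the Lipschitz constant of its gradient does not depend on $r$. Its minimisers lie outside $\ck_r$. Moreover $\pi_{V_r}(\ck_r)\to0$ as $r\to\infty$, because $\int e^{-V_r}\to\infty$. For large $r$, every limit law which is correct for $V_r$ is therefore at distance more than $1/2$ from $m$. This contradicts the proposition.

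\item \emph{Tasks \textup{(e)} and \textup{(f)} when $\cg$ is not dominated.} Write $x=(t,z)\in\R\times\R^{d-1}$ and take
\begin{equation*}
V(t,z)=\psi(t)+\tfrac12\norm z^2,\qquad\psi(t)=\log(1+e^{-t}).
\end{equation*}
For this potential, either task forces the coordinate $z_1$ of $X_n$ to tend to $0$. Apply Proposition~\ref{prop:blind}, with $\eps=1/2$ and $m=\delta_0$, to the procedure whose answer is this coordinate. This gives a radius $k$. Let $\eta=-\psi'(k)\in(0,1)$, and let $\psi_k$ be equal to $\psi$ on $(-\infty,k]$ and affine with slope $-\eta$ on $[k,\infty)$. Set
\begin{equation*}
\widetilde V(t,z)=\psi_k(t)+\tfrac12\norm z^2+\tfrac12(\eta t-z_1-2k)_+^2 .
\end{equation*}
This function is convex, has a $3$-Lipschitz gradient, and equals $V$ on $\ck_k$. Its gradient vanishes at the point $t=(2k+2)/\eta$, $z=(1,0,\dots,0)$, near which its Hessian is positive definite. By convexity, both $\widetilde V-\min\widetilde V$ and $\|\nabla\widetilde V\|$ are bounded away from zero outside any neighbourhood of this point. So, for $\widetilde V$, either task forces the coordinate $z_1$ to tend to $1$. This contradicts the proposition.\qedhere
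\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

The proof rests on three lemmas, which are established at the end of the section. The first one says that a certificate can be tested without leaving its ball.

\begin{lemma}
\label{lem:test}
Let $1\le k\le\infty$ and let $C\subset\cu$ be $k$-closed. There is a sequence of tests of the statement $u\in C$, each using finitely many measurements in $\ck_k$, whose error probabilities are summable for every $u\in\cu$ and every noise with variance bounded on $\ck_k$.
\end{lemma}

The other two lemmas concern a fixed procedure and a special family of noises. Choose a countable set $\cd$ of compactly supported $C^\infty$ functions from $\R^d$ to $\R^p$, and let $\cd_k$ consist of those which vanish on $\ck_k$. We require that, for each finite $k$ and each continuous $f$, the function $f\ind{\ck_k^c}$ be the pointwise limit of a sequence in $\cd_k$. Products of polynomial maps with rational coefficients by countably many cut-off functions will do.

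A \emph{list} $R$ is a sequence of pairs $(h_i,q_i)$, where $h_i\in\cd$ and $q_i$ is a positive integer. Lists are finite unless stated otherwise. In an infinite list, all but finitely many $h_i$ must vanish on any given ball. For a Borel function $v$, the \emph{model} $(v,R)$ is
\begin{equation}
\label{eq:model}
U(x,Z)=v(x)+\xi+\sum_ih_i(x)(1-q_iB_i),\qquad Z=(\xi,B_1,B_2,\dots).
\end{equation}
Here $\xi$ is standard normal, $B_i$ is a Bernoulli variable with mean $1/q_i$, and all these variables are independent. The mean of~\eqref{eq:model} is $v(x)$. For a finite list, the variance is at most
\begin{equation*}
s(R)=p+\sum_iq_i\norm{h_i}_\infty^2 .
\end{equation*}
The empty list $\emptyset$ gives Gaussian noise.

Let $P_n(v,R)$ and $L_n(v,R)$ be the laws of $H_n$ and $X_n$ in the model $(v,R)$. Let $R+(h,q)$ be the list $R$ followed by $(h,q)$. As long as the new Bernoulli variable takes the value $0$, the models $(v,R+(h,q))$ and $(v+h,R)$ give the same measurements. Hence
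\begin{equation}
\label{eq:hide}
\norm{P_n(v,R+(h,q))-P_n(v+h,R)}_{TV}\le n/q .
\end{equation}
Similarly, if two models give the same measurements on $\ck_k$, the corresponding laws of $H_n$ agree on the event
\begin{equation}
\label{eq:stay}
\{W_1,\dots,W_n\in\ck_k\}.
\end{equation}

\begin{lemma}
\label{lem:cont}
For each procedure, there is a probability measure $\mu$ on $\R^d$ with the following property. If Borel functions $v_j$ converge to $v$ in $\mu$-measure, then $P_n(v_j,R)\to P_n(v,R)$ in total variation, for every $n$ and every finite list $R$.
\end{lemma}

Write $R'\succeq_kR$ if $R'$ is obtained by appending to $R$ finitely many pairs, possibly none, whose functions belong to $\cd_k$. Fix a countable dense set of probability measures on $\cx$. Let $\Theta$ be the countable set of quadruples $\theta=(R,k,N,m)$, where $R$ is a finite list, $k$ and $N$ are positive integers, and $m$ belongs to this dense set. We define $C(\theta,\eps)$ as the set of those $u\in\cu$ for which
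\begin{equation}
\label{eq:lock}
\beta\big(L_n(u\ind{\ck_k}+f\ind{\ck_k^c},R'),\,m\big)\le\eps\quad\text{for all $n\ge N$, all $R'\succeq_kR$ and all continuous $f$.}
\end{equation}
In words, nothing of this kind that happens outside $\ck_k$ can move the law of the answer away from $m$. By Lemma~\ref{lem:cont}, the set $C(\theta,\eps)$ is $k$-closed. The next lemma is the key step.

\begin{lemma}
\label{lem:lock}
Assume that $\cg$ is not dominated. Let $u\in\cu$ be such that $(L_n(u,R))_n$ converges for every list $R$, finite or infinite, whose noise satisfies \hyp3. Then, for every finite list $R_0$, every integer $k_0\ge1$ and every $\eps>0$, there is $\theta=(R,k,N,m)\in\Theta$ such that
\begin{equation*}
R\succeq_{k_0}R_0,\qquad k\ge k_0,\qquad u\in C(\theta,\eps).
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since \hyp3 implies \hyp2, (i) implies (ii). The rest of the proof has four parts. Throughout, $(y_i)_i$ is a dense sequence in $\cx$.

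\begin{itemize}
\item \emph{\textup{(iv)} implies \textup{(iii)}, under \hyp2.} Fix $\eps$ and a cover~\eqref{eq:cert}. Discard the empty sets and number the others so that each one occurs infinitely often. Choose $x_j\in F(C_j)$, and attach to each set one sequence of tests given by Lemma~\ref{lem:test}. Let $\sigma_0=1$. At stage $n+1$, apply the $(n+1)$-th test of $C_{\sigma_n}$ with fresh randomness, set
\begin{equation}
\label{eq:scheme}
\sigma_{n+1}=
\begin{cases}
\sigma_n&\text{if the test accepts,}\\
\sigma_n+1&\text{if it rejects,}
\end{cases}
\end{equation}
and answer $x_{\sigma_{n+1}}$.

By the Borel--Cantelli lemma, almost surely each set is judged wrongly only finitely many times. If $\sigma_n$ tended to infinity, a set containing $u$ would be rejected infinitely often. So $\sigma_n$ is eventually equal to some $j$. The set $C_j$ is then accepted infinitely often, which gives $u\in C_j$. Thus the measurements stay in a ball, and the answer is eventually constant and within $\eps$ of $F(u)$.

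\item \emph{\textup{(iv)} implies \textup{(i)}.} Consider the schemes~\eqref{eq:scheme} for $\eps=2^{-l}$, $l\ge1$. At round $n$, perform one more stage of each of the first $n$ schemes, and call their answers $x_{1,n},\dots,x_{n,n}$. Let $\ell(n)$ be the largest $\ell\le n$ such that $\rho(x_{l,n},x_{l+1,n})\le2^{1-l}$ for all $l<\ell$. We answer $x_{\ell(n),n}$.

Fix $l$. Almost surely, for $n$ large, $\rho(x_{i,n},F(u))\le2^{-i}$ for all $i\le l$. Then $\ell(n)\ge l$, and $\rho(x_{\ell(n),n},F(u))\le2^{2-l}+2^{-l}$. Hence the answers converge to $F(u)$.

\item \emph{\textup{(iii)} implies \textup{(iv)}.} Fix $\eps$, the corresponding procedure, and its measure $\mu_\eps$ given by Lemma~\ref{lem:cont}. For integers $k,N,i$, consider the set of those $u\in\cu$ such that, with Gaussian noise,
\begin{equation*}
\P\big(W_1,\dots,W_n\in\ck_k,\ \rho(X_n,y_i)\le2\eps\big)\ge1/2\quad\text{for all }n\ge N .
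\end{equation*}
These sets cover $\cu$, by (iii). The probability is unchanged when $u$ is replaced by $u\ind{\ck_k}$, so each set is $k$-closed for $\mu_\eps$. If $u$ belongs to it, then with positive probability $\rho(X_n,y_i)\le2\eps$ infinitely often, whence $\rho(F(u),y_i)\le3\eps$. Finally, the sets obtained for $\eps=1/l$, $l\ge1$, remain $k$-closed for the single measure $\mu=\sum_l2^{-l}\mu_{1/l}$.

\item \emph{\textup{(ii)} implies \textup{(iv)}.} Take a procedure which solves the problem under \hyp3, its measure $\mu$, and an enumeration of $\Theta$. Lemma~\ref{lem:lock} applies to every $u\in\cu$. Start from $R_0=\emptyset$ and $k_0=1$, and let $\theta_l(u)=(R_l,k_l,N_l,m_l)$ be the first quadruple such that
\begin{equation*}
R_l\succeq_{k_{l-1}}R_{l-1},\qquad k_l\ge k_{l-1},\qquad u\in C(\theta_l(u),2^{-l}).
\end{equation*}
Call \emph{cell} a subset of $\cu$ obtained by prescribing the values of $\theta_1,\dots,\theta_\ell$ for some $\ell$. There are countably many cells. Each one is the intersection of finitely many sets $C(\theta,2^{-l})$ and of finitely many complements of such sets. For some finite $k$, it is therefore the intersection of a closed set and an open set for $\Delta_k$. So it is a countable union of $k$-closed sets.

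We now attach a law to $u$. The noise of $R_l$ has bounded variance, so $\nu_l=\lim_nL_n(u,R_l)$ exists and is carried by $S(u)$. For $l'\ge l$ we have $R_{l'}\succeq_{k_l}R_l$, and~\eqref{eq:lock} with $f=u$ gives $\beta(\nu_{l'},m_l)\le2^{-l}$. Hence $(\nu_l)_l$ is a Cauchy sequence. Since $S(u)$ is closed, its limit $\nu$ satisfies
\begin{equation}
\label{eq:nu}
\nu(S(u))=1,\qquad\beta(\nu,m_l)\le2^{-l}\quad\text{for all }l .
\end{equation}

It remains to pick a point in the support of $\nu$. Say that a pair $(i,l)$ is a \emph{witness of order $j$} if
\begin{equation*}
\int\big(2^{-j}-\rho(y,y_i)\big)_+\,m_l(dy)>2^{-l}.
\end{equation*}
By~\eqref{eq:nu}, the open ball $B(y_i,2^{-j})$ meets the support of $\nu$ if and only if $(i,l)$ is a witness of order $j$ for some $l$. Enumerate the pairs. For $j\ge1$, let $(i_j,l_j)$ be the first witness of order $j$ which satisfies, when $j\ge2$, $\rho(y_{i_j},y_{i_{j-1}})\le2^{2-j}$. It exists: take $y_i$ at distance less than $2^{-j}$ from a point of the support, chosen in $B(y_{i_{j-1}},2^{1-j})$ when $j\ge2$. The points $y_{i_j}$ converge to a point $F(u)$ of the support, so $F(u)\in S(u)$, and $\rho(F(u),y_{i_j})\le2^{2-j}$.

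The computation of $i_1,\dots,i_j$ inspects only finitely many of the measures $m_l$. So every $u$ belongs to a cell on which $i_j$ is constant, and the image of this cell under $F$ has diameter at most $2^{3-j}$. Writing these cells as unions of closed sets as above, we obtain~\eqref{eq:cert}.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Lemma~\ref{lem:lock} with $\cu=\{u\}$ gives $\theta=(R,k,N,m')$ such that $u\in C(\theta,\eps/2)$. Taking $R'=R$ and $f=u$ in~\eqref{eq:lock}, we get $\beta(m,m')\le\eps/2$. Taking $R'=R$ and $f=v$, we then get $\beta(L_n(v,R),m)\le\eps$ for all $n\ge N$.
\end{proof}

We now turn to the lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:test}]
By separability, $\cu\setminus C$ is the union of at most countably many balls $\{u\in\cu:\Delta_k(u,v_i)<r_i\}$. For the $n$-th test, draw independent points $A_1,\dots,A_n$ with law $\mu$. If $A_j\in\ck_k$, let $\bar U_j$ be the average of $n$ measurements at $A_j$. Set
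\begin{equation*}
D_n(v)=\frac1n\sum_{j\,:\,A_j\in\ck_k}1\wedge\norm{\bar U_j-v(A_j)} .
\end{equation*}
The test rejects if $D_n(v_i)<r_i-n^{-1/4}$ for some $i\le n$.

The variable $D_n(v)$ is an average of $n$ independent variables with values in $[0,1]$. If the variance is at most $c^2$ on $\ck_k$, its mean differs from $\Delta_k(u,v)$ by at most $cn^{-1/2}$. By Hoeffding's inequality, for large $n$,
\begin{equation*}
\P\Big(\max_{i\le n}|D_n(v_i)-\Delta_k(u,v_i)|>n^{-1/4}\Big)\le2n\,e^{-\sqrt n/2}.
\end{equation*}
Suppose that this event does not occur. If $u\in C$, then $\Delta_k(u,v_i)\ge r_i$ for all $i$, and the test accepts. If $u\notin C$, then $\Delta_k(u,v_i)<r_i$ for some $i$, and the test rejects as soon as $n\ge i$ and $2n^{-1/4}<r_i-\Delta_k(u,v_i)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
Let $\mu_n$ be the law of $W_n$ in the model $(0,\emptyset)$, and let $\mu=\sum_{n\ge1}2^{-n}\mu_n$. In any model $(v,R)$, each measurement has a density given the past. So $P_n(v,R)$ is absolutely continuous with respect to Lebesgue measure on $[0,1]\times\R^{pn}$, which is equivalent to $P_n(0,\emptyset)$. Since $W_{n+1}$ is a fixed function of $H_n$, the law of every $W_i$ in the model $(v,R)$ is absolutely continuous with respect to $\mu$.

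Because of the Gaussian term in~\eqref{eq:model}, the laws of a measurement at $x$ in the models $(v_j,R)$ and $(v,R)$ are at total variation distance at most $1\wedge\norm{v_j(x)-v(x)}$. Coupling the two runs until they first differ, we obtain
\begin{equation*}
\norm{P_n(v_j,R)-P_n(v,R)}_{TV}\le\sum_{i=1}^n\E\big(1\wedge\norm{v_j(W_i)-v(W_i)}\big),
\end{equation*}
where the expectation is taken in the model $(v,R)$. The right-hand side tends to $0$ by absolute continuity and bounded convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Assume that the conclusion fails. We build a noise satisfying \hyp3 for which the law of $X_n$ does not converge.

Call \emph{state} a triple $(R,k,N)$ with $R\succeq_{k_0}R_0$, $k\ge k_0$ and $N\ge1$, and call $k$ its radius. Given a state, choose $m$ in the dense set with $\beta(m,L_N(u,R))\le\eps/2$. By assumption, $u\notin C((R,k,N+1,m),\eps)$. So there are $N^+>N$, $R'\succeq_kR$ and a continuous $f$ such that
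\begin{equation*}
\beta\big(L_{N^+}(u+(f-u)\ind{\ck_k^c},R'),\,m\big)>\eps .
\end{equation*}
By Lemma~\ref{lem:cont}, this remains true when $(f-u)\ind{\ck_k^c}$ is replaced by a suitable $h\in\cd_k$. We now move $h$ from the mean into the noise. By~\eqref{eq:hide}, for $q$ large enough the list $R^+=R'+(h,q)$ satisfies
\begin{equation}
\label{eq:jump}
R^+\succeq_kR,\qquad\beta\big(L_{N^+}(u,R^+),L_N(u,R)\big)>\eps/2 .
\end{equation}
Next, choose an integer $\kappa>k$ such that, in the model $(u,R^+)$,
\begin{equation}
\label{eq:freeze}
\P(W_1,\dots,W_{N^+}\in\ck_\kappa)\ge1-\eps/8 .
\end{equation}
We fix one such choice of $(R^+,N^+,\kappa)$ for each state. The \emph{successors} of the state are the states $(R^+,k',N^+)$ with $k'\ge\kappa$.

The freedom left in the choice of $k'$ is what allows us to satisfy \hyp3. Consider the states which can be reached from $(R_0,k_0,1)$ by passing to successors, including this state itself. Each of them is determined by a strictly increasing finite sequence of radii, so only finitely many have radius at most $k$. For $k\ge k_0$, let $\bar s(k)$ be the largest value of $s(R^+)$ among these. The function $\bar s$ is finite, non-decreasing and at least $1$. There exists $g\in\cg$ such that
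\begin{equation*}
g(k)\ge\bar s(k)\quad\text{for infinitely many integers }k,
\end{equation*}
since otherwise $\cg$ would be dominated by $r\mapsto\bar s(k_0\vee\lceil r\rceil)$. We can therefore choose states $(R_i,k_i,N_i)_{i\ge0}$, with $N_0=1$, each a successor of the previous one, such that $g(k_i)\ge\bar s(k_i)$ for all $i\ge1$.

Let $R_\infty$ be the infinite list which extends all the $R_i$. The functions appended after $R_i$ vanish on $\ck_{k_i}$, so the models $(u,R_\infty)$ and $(u,R_i)$ agree on this ball. In the model $(u,R_\infty)$, the variance is thus bounded on $\ck_{k_1}$. For $i\ge1$ and $k_i<\norm x\le k_{i+1}$, it is at most
\begin{equation*}
s(R_{i+1})\le\bar s(k_i)\le g(k_i)\le g(\norm x).
\end{equation*}
Hence \hyp3 holds, and $(L_n(u,R_\infty))_n$ converges.

On the other hand, \eqref{eq:stay} and~\eqref{eq:freeze} give $\beta(L_{N_i}(u,R_\infty),L_{N_i}(u,R_i))\le\eps/8$ for $i\ge1$. Together with~\eqref{eq:jump}, this yields
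\begin{equation*}
\beta\big(L_{N_{i+1}}(u,R_\infty),L_{N_i}(u,R_\infty)\big)>\eps/4\quad\text{for all }i\ge1 .
\end{equation*}
As $N_i\to\infty$, this is a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:dom}}
\label{sec:dom}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
We treat the two assertions in turn.
\begin{itemize}
\item Let $\bar g$ dominate $\cg$. When the first procedure asks for its $n$-th measurement, at the point $W_n$, we average $\lceil n^2\bar g(\norm{W_n})\rceil$ true measurements at this point, add an independent standard normal vector $\xi_n$, and hand it the result. It thus receives $u(W_n)+e_n+\xi_n$. Under \hyp3, there is a constant $c$ such that $\E(\norm{e_n}^2\,|\,H_{n-1})\le c/n^2$, where $H_{n-1}$ is the simulated history.

The relative entropy of $\mathcal N(a+e,I)$ with respect to $\mathcal N(a,I)$ is $\norm e^2/2$. By convexity, the conditional law of the $n$-th simulated measurement has relative entropy at most $c/(2n^2)$ with respect to $\mathcal N(u(W_n),I)$. By the chain rule, the law of the whole simulated history has finite relative entropy with respect to the law of the history with Gaussian noise. It is therefore absolutely continuous with respect to it, and the same holds for the answers. This proves (i).

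\item Gaussian noise satisfies \hyp3, so the first equivalence in (ii) follows from (i). If a selection has global certificates, the first two parts of the proof of Theorem~\ref{thm:main} produce a procedure which solves the problem with Gaussian noise, since Lemma~\ref{lem:test} then applies with $k=\infty$.

Conversely, take a procedure which solves the problem with Gaussian noise. For $\theta=(N,m)$, with $m$ in the countable dense set, let
\begin{equation*}
C(\theta,\eps)=\{u\in\cu:\ \beta(L_n(u,\emptyset),m)\le\eps\text{ for all }n\ge N\}.
\end{equation*}
These sets are $\infty$-closed by Lemma~\ref{lem:cont}, and for each $\eps$ they cover $\cu$. Let $\theta_l(u)=(N_l,m_l)$ be the first pair such that $u\in C(\theta_l(u),2^{-l})$. Then~\eqref{eq:nu} holds with $\nu=\lim_nL_n(u,\emptyset)$, and the cells are countable unions of $\infty$-closed sets. The construction which follows~\eqref{eq:nu} gives a selection with global certificates.\qedhere
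\end{itemize}
\end{proof}

It remains to prove the assertion of Theorem~\ref{thm:cor} on continuous functions.

\begin{proof}[End of the proof of Theorem~\ref{thm:cor}]
Suppose that, with Gaussian noise, some procedure converges almost surely to the zero of every continuous function which has exactly one. Let $\mu$ be given by Lemma~\ref{lem:cont}. We use real functions, to be multiplied by a fixed unit vector of $\R^p$. Choose points $a,b_1,b_2,\dots$ which are not atoms of $\mu$ and whose mutual distances exceed $2$. They form a closed set $T$ with $\mu(T)=0$. Let $\chi_\delta(x)=(1-\norm x/\delta)_+$. For a decreasing sequence $(\delta_i)_{i\ge1}$ in $(0,1)$, set
\begin{align*}
u&=1-\sum_{i\ge1}2^{-i}\chi_{\delta_i}(\cdot-a)-\sum_{i\ge1}(1-\delta_{i+1})\chi_{\delta_i}(\cdot-b_i),\\
u_j&=1-\sum_{i\le j}2^{-i}\chi_{\delta_i}(\cdot-a)-\sum_{i<j}(1-\delta_{i+1})\chi_{\delta_i}(\cdot-b_i)-\chi_{\delta_j}(\cdot-b_j).
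\end{align*}
These functions are continuous. The only zero of $u$ is $a$, and the only zero of $u_j$ is $b_j$. The function $u_j$ depends only on $\delta_1,\dots,\delta_j$, and $|u-u_j|\le\delta_{j+1}$ outside the $\delta_{j+1}$-neighbourhood of $T$. So $\Delta_\infty(u,u_j)\to0$ as $\delta_{j+1}\to0$, uniformly in the later terms of the sequence.

We choose the sequence by induction. Given $\delta_1,\dots,\delta_j$, take $n_j\ge j$ such that $\norm{X_{n_j}-b_j}\le1$ with probability at least $3/4$ when $u_j$ is measured. By Lemma~\ref{lem:cont}, if $\delta_{j+1}$ is small enough, this event has probability at least $1/2$ when $u$ is measured. For the resulting function $u$, we have $\P(\norm{X_{n_j}-a}>1)\ge1/2$ for every $j$. So $X_n$ does not converge almost surely to $a$, which is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrieu et~al.(2005)]{AMP}
C.~Andrieu, \'E.~Moulines and P.~Priouret.
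Stability of stochastic approximation under verifiable conditions.
\emph{SIAM J. Control Optim.}, 44:283--312, 2005.

\bibitem[Bahadur and Savage(1956)]{BS}
R.~R. Bahadur and L.~J. Savage.
The nonexistence of certain statistical procedures in nonparametric problems.
\emph{Ann. Math. Statist.}, 27:1115--1122, 1956.

\bibitem[Bertsekas and Tsitsiklis(2000)]{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis.
Gradient convergence in gradient methods with errors.
\emph{SIAM J. Optim.}, 10:627--642, 2000.

\bibitem[Blum and Blum(1975)]{BB}
L.~Blum and M.~Blum.
Toward a mathematical theory of inductive inference.
\emph{Information and Control}, 28:125--155, 1975.

\bibitem[Chen and Zhu(1986)]{CZ}
H.-F. Chen and Y.-M. Zhu.
Stochastic approximation procedures with randomly varying truncations.
\emph{Sci. Sinica Ser. A}, 29:914--926, 1986.

\bibitem[Chen et~al.(1988)]{CGG}
H.-F. Chen, L.~Guo and A.-J. Gao.
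Convergence and robustness of the Robbins--Monro algorithm truncated at randomly varying bounds.
\emph{Stochastic Process. Appl.}, 27:217--231, 1988.

\bibitem[Delyon(1996)]{Del}
B.~Delyon.
General results on the convergence of stochastic algorithms.
\emph{IEEE Trans. Automat. Control}, 41:1245--1255, 1996.

\bibitem[Dembo and Peres(1994)]{DP}
A.~Dembo and Y.~Peres.
A topological criterion for hypothesis testing.
\emph{Ann. Statist.}, 22:106--117, 1994.

\bibitem[Dudley(2002)]{Dud}
R.~M. Dudley.
\emph{Real Analysis and Probability}.
Cambridge University Press, 2002.

\bibitem[Gelfand and Mitter(1991)]{GM}
S.~B. Gelfand and S.~K. Mitter.
Recursive stochastic algorithms for global optimization in $\R^d$.
\emph{SIAM J. Control Optim.}, 29:999--1018, 1991.

\bibitem[Gold(1967)]{Gold}
E.~M. Gold.
Language identification in the limit.
\emph{Information and Control}, 10:447--474, 1967.

\bibitem[Karandikar et~al.(2025)]{KRV}
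R.~L. Karandikar, B.~V. Rao and M.~Vidyasagar.
Revisiting stochastic approximation and stochastic gradient descent.
arXiv:2505.11343, 2025.

\bibitem[Kuratowski and Ryll-Nardzewski(1965)]{KRN}
K.~Kuratowski and C.~Ryll-Nardzewski.
A general theorem on selectors.
\emph{Bull. Acad. Polon. Sci.}, 13:397--403, 1965.

\bibitem[Lelong(2008)]{Lel}
J.~Lelong.
Almost sure convergence of randomly truncated stochastic algorithms under verifiable conditions.
\emph{Statist. Probab. Lett.}, 78:2632--2636, 2008. arXiv:0706.0841.

\bibitem[Nguyen et~al.(2026)]{NNNM}
H.~H. Nguyen, Q.~Nguyen, A.~D. Nguyen and S.~T. Maguluri.
Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size.
arXiv:2602.10580, 2026.

\bibitem[Patel et~al.(2022)]{PZT}
V.~Patel, S.~Zhang and B.~Tian.
Global convergence and stability of stochastic gradient descent.
\emph{Advances in Neural Information Processing Systems}, 35, 2022.

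\bibitem[Robbins and Monro(1951)]{RM}
H.~Robbins and S.~Monro.
A stochastic approximation method.
\emph{Ann. Math. Statist.}, 22:400--407, 1951.

\bibitem[Robbins and Siegmund(1971)]{RS}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some applications.
In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem[Teh et~al.(2016)]{TTV}
Y.~W. Teh, A.~H. Thiery and S.~J. Vollmer.
Consistency and fluctuations for stochastic gradient Langevin dynamics.
\emph{J. Mach. Learn. Res.}, 17(7):1--33, 2016.

\end{thebibliography}

\end{document}
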